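# Buying Private Data Repeatedly: When Credit Accounts Can Replace Negative Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang showed that an analyst who may charge individuals can learn from unverifiable, locally private reports at vanishing cost. They suggested that credit accounts could stand in for the charges when data is collected repeatedly. We determine when this is possible. In our model a new state must be learned in every round, $N$ risk-neutral individuals arrive per round, and each stays for another round with probability $\beta<1$. States and signals take finitely many values, and each report randomizes the current signal only. Privacy costs are linear in the local differential privacy level, with persistent private coefficients. We prove that under nonnegative payments, equilibrium rents decay no faster than the power $-a$ of the coefficient. The exponent $a$ is determined by $\beta$ and Sibson's mutual information if individuals learn each state afterwards, and by $\beta$ and the maximal leakage otherwise. A credit mechanism that uses only the reports attains every smaller exponent. If the CDF of the coefficients is $\Theta(c^\alpha)$ near zero, the least equilibrium payment per round for a fixed accuracy goal has three regimes. It is $\Theta(N^{-1/\alpha})$, as with negative payments, for $a>\alpha$; it is $N^{-(1+a-\alpha)/\alpha+o(1)}$ for $\alpha-1\le a\le\alpha$; and it is $\Theta(1)$ for $a<\alpha-1$.

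## 1 Introduction

Services that collect opinions and other personal records may let their users add noise before anything is sent. The users then have to be paid for adding less of it. The analyst who pays them can check neither the records nor the noise, and she does not know how much each user cares about privacy.

Wang, Ying and Zhang [20] studied this problem for one binary state. Their mechanism rewards a report that agrees with the others and fines one that does not. The fines keep out all but the few individuals with the lowest valuations of privacy, so the total payment tends to zero as the population grows. A survey, however, can rarely fine its respondents. The authors therefore proposed to collect data repeatedly, record gains and losses as virtual credits, and pay real money only at settlement. They did not analyze the incentives that such accounts create. This paper asks whether any scheme of this kind can keep the benefit of negative payments.

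**Why credit differs from money.** An individual can walk away from a negative balance, so an account is worth something even to a person who only guesses. This value is paid to the whole population, while data comes from a vanishing fraction of it. Long contracts make guessing less profitable, but people leave, so a distant prize must be large to motivate anyone today. A person who values privacy highly can then guess at first, and begin to report honestly once luck or time has raised the stakes. We show that this one strategy sets the limit of what credit can achieve.

**What individuals learn.** The strategy is more effective when an individual can tell whether her guesses were right. We therefore treat two markets. In the *open market*, individuals learn each state after its round, as they learn whether a film was well received. In the *sealed market*, they learn only what the analyst tells them. Our mechanisms never observe a state. Our lower bounds hold even if the analyst is told each state after its round.

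**Main Results.** We allow any finite signal structure that identifies the state. As in [20], individuals are risk-neutral, privacy costs are linear, and cost coefficients are independent of the data. Each report randomizes the current signal only. The results depend on one number $a$, the *rent exponent*, which is computed from the prior, the signal structure and the retention probability $\beta$.

- **A limit on screening.** In every equilibrium of every mechanism with nonnegative payments, an individual with coefficient $c\ge c_0$ earns at least a constant times $(c_0/c)^a$ of what she would be paid with coefficient $c_0$ (Theorem 4).

- **A credit mechanism that approaches the limit.** For every $b<a$, a multiplicative account makes payments decay like $(c_0/c)^b$ until they are negligible. At an equilibrium, individuals with low coefficients join a panel and give a nearly truthful first report. Those with high coefficients prefer a lottery ticket (Theorems 2 and 3).

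- **Three regimes.** Let the coefficients have CDF $\Theta(c^\alpha)$ near zero. Credit matches negative payments up to a constant factor if and only if $a>\alpha$. The cost vanishes at a slower rate for $\alpha-1<a\le\alpha$, and it does not vanish for $a<\alpha-1$ (Theorem 1).

For example, take the binary model of [20] with a uniform prior, signal quality $\theta$ and coefficients uniform on $(0,1)$. Credit matches negative payments exactly when $\beta(1+(2\theta-1)^2)>1$ in the open market, and exactly when $4\theta^2\beta>1$ in the sealed market. For log-normal coefficients, as in the numerical example of [20], no nonnegative mechanism has vanishing cost in the open market, whatever $\beta<1$ is.

**Related Work.** Markets for differential privacy [3] began with Ghosh and Roth [7]. Ghosh et al. [6] bought unverifiable data by peer prediction [12], with a trusted analyst. Fallah et al. [4] optimized central and local mechanisms in which the platform sets the privacy levels. In the local model with hidden noise, [19] bounds the least nonnegative payment when costs are known, and [20] handles unknown costs with negative payments. These works collect data once.

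It is known that combining tasks relaxes limited liability [10,14], also when output is unverifiable [1]. Multiplicative payments as a defense against spammers are due to Shah and Zhou [15]. Olszewski and Pęski [13] screen informed from uninformed experts with long contracts, and Foster and Young [5] show how an unskilled manager can imitate skill by gambling. Our lower bound is a quantitative version of such imitation, for an agent who can acquire the skill at a private cost.

The scores we use are the pseudospherical ones [8]. The information measures are due to Sibson [16] and to Issa, Wagner and Kamath [9]; see [11] for their use as measures of leakage. Discounted power martingales are a classical tool, recently used by Chugg, Ghosh and Ramdas [2] to analyze an agent's bets under a given statistical contract. To our knowledge, the rent inequality and the resulting thresholds are new.

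## 2 Model

**Players.** Rounds are indexed by $t=1,2,\dots$, and $N$ newcomers arrive at the start of each. After every round, each individual stays with probability $\beta\in(0,1)$ and otherwise leaves for good. These events are independent of everything else and are not known in advance.

**Prior distributions.** The states $W_t$ are i.i.d. on a finite set $\mathcal W$, with $|\mathcal W|\ge2$ and a prior $\pi$ of full support. Given the states, the individuals present in round $t$ have independent signals $S_{i,t}\sim P(\cdot\mid W_t)$ in a finite set $\mathcal S$. The laws $P(\cdot\mid w)$ are distinct, and $P(s)=\sum_w\pi(w)P(s\mid w)>0$ for all $s$. We write $\pi_{\min}$ and $\pi_{\max}$ for the extreme values of $\pi$.

**Types and strategies.** Individual $i$ has a private cost coefficient $C_i>0$ that never changes. The coefficients are i.i.d. copies of $C$ and are independent of the data. Their CDF $F$ satisfies $F(c)>0$ for all $c>0$. A round proceeds as follows.

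1. The analyst and the individuals present may exchange public or private messages.
2. Each individual present chooses a randomizer $Q(\cdot\mid s)$, $s\in\mathcal S$. The state and signals are then drawn, and she reports $X_{i,t}\sim Q(\cdot\mid S_{i,t})$. The analyst sees the report but not $Q$.
3. The analyst records an estimate $\widehat W_t$.
4. In the open market only, the individuals learn $W_t$.

Payments can be made at any time. An individual's *view* consists of the messages, reports, payments and states that she has sent, received or been shown. Her strategy chooses messages and randomizers from her type and view. Thus a signal enters the game only through the randomizer of its own round. Message spaces are standard Borel and all maps are measurable.

**Payoff functions.** The privacy level of a randomizer is
$$\zeta(Q)=\sup_{\mathcal E,s,s'}\ln\frac{Q(\mathcal E\mid s)}{Q(\mathcal E\mid s')},$$
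with $0/0=1$. A randomizer of level zero is *blind*. Let $\epsilon_{i,t}$ be the level that $i$ uses in round $t$, taken to be zero when she is absent. Let $R_i$ be her total payment. She maximizes the expectation of $R_i-C_i\sum_t\epsilon_{i,t}$.

**Mechanism Design.** The analyst knows $(\pi,P,\beta,F)$ and commits to her messages, estimates and payments. These may be randomized and may depend on everything that she has seen. A mechanism is *nonnegative* if it never makes a negative payment.

**Definition 1.** *A strategy profile is a Bayesian Nash equilibrium if, for every individual and every type $c>0$, the expected payment and privacy loss are finite, and no strategy with finite expected privacy loss gives a higher expected payoff. It is individually rational if all these payoffs are nonnegative.*

Every equilibrium of a nonnegative mechanism is individually rational. The accuracy goal is $\mathbb P(\widehat W_t\ne W_t)\le\delta$ for all $t$, where $0<\delta<1-\pi_{\max}$ is fixed. The *cost* of an equilibrium is
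$$\limsup_{T\to\infty}\frac1T\sum_{i\text{ arriving by round }T}\mathbb E[R_i].$$
Payments are booked to the round of arrival, so postponing them does not lower the cost.

Let $\Pi_\pm(N)$ be the infimum of the cost over all mechanisms and individually rational equilibria that meet the goal. Let $\Pi_+(N)$ be the infimum over nonnegative mechanisms. We write $\hat c=\min\{c,1\}$ and $\hat C=\min\{C,1\}$. The constants $k,K>0$ may change from line to line. They depend only on the model and on fixed exponents, and never on $N$ or on the parameters $v,n$ below.

## 3 Asymptotically Optimal Mechanisms

Let $\|f\|_q=(\sum_w\pi(w)|f(w)|^q)^{1/q}$, and define
$$\ell(s,w)=\begin{cases}P(s\mid w)&\text{in the open market},\\ \max_{w'}P(s\mid w')&\text{in the sealed market},\end{cases}\qquad M(q)=\sum_s\|\ell(s,\cdot)\|_q .$$
The function $M$ is continuous and nondecreasing, and $M(q)>1$ for $q>1$. Hence $\beta M(q)^q$ increases strictly to infinity. The *rent exponent* is the solution $a>0$ of
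$$\beta\,M(1+1/a)^{1+1/a}=1. \tag{1}$$
If there is no solution, which happens exactly when $\beta M(1)\ge1$, we set $a=\infty$.

In the open market $a$ is finite, and (1) reads
$$I_{1+1/a}(W;S)=a\ln(1/\beta),$$
where $I_q=\frac q{q-1}\ln M(q)$ is Sibson's mutual information of order $q$. As $\beta\to1$, this gives $a\sim I(W;S)/(1-\beta)$, the Shannon information in an individual's signals over her expected stay. In the sealed market, let $\mathcal L=\ln\sum_s\max_wP(s\mid w)$ be the maximal leakage. Then $a=\mathcal L/(\ln(1/\beta)-\mathcal L)$ if $\mathcal L<\ln(1/\beta)$, and $a=\infty$ otherwise.

**Theorem 1.** *Consider either market of Section 2, with rent exponent $a$, and let $N\to\infty$.*

*(a) Suppose that $F(c)=\Theta(c^\alpha)$ as $c\to0$, where $0<\alpha<\infty$. Then $\Pi_\pm(N)=\Theta(N^{-1/\alpha})$ and*
$$\Pi_+(N)=\begin{cases}\Theta(N^{-1/\alpha})&\text{if }a>\alpha,\\ N^{-(1+a-\alpha)/\alpha+o(1)}&\text{if }\alpha-1\le a\le\alpha,\\ \Theta(1)&\text{if }a<\alpha-1.\end{cases}$$
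*Moreover, $\Pi_+(N)=O(\Pi_\pm(N))$ if and only if $a>\alpha$.*

*(b) For general $F$, let $\alpha=\liminf_{c\to0}\ln F(c)/\ln c$. If $\alpha<1+a$, then $\Pi_+(N)\to0$. If $\alpha>1+a$, then $\Pi_+(N)$ is bounded away from zero.*

The theorem is derived in Appendix D from the results of Sections 4–6. The upper bounds come from a family of mechanisms indexed by an exponent $b\in(0,a)$, an opening balance $v$ and a number $n\le N$ of invitations. The constants $\xi,\Lambda,n_0$ in the description are chosen in Section 5.

**Payment Mechanism $\mathbf R^{(b,v,n)}$**

1. In each round, the analyst invites $n$ of the newcomers. The other newcomers are never paid.
2. Before any signal is drawn, each invited newcomer either *joins the panel* or *takes a ticket*. A panelist gets an account with opening balance $v$. A ticket is drawn at once, and with probability $(1-2\xi)/\Lambda$ it yields an account with opening balance $\Lambda v$.
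3. An account with opening balance $y<1$ runs for $J(y)=\lceil\ln(1/y)/\ln\lambda\rceil$ rounds, starting with the current one. In each of them the holder reports some $X\in\mathcal X$, and her balance is multiplied by $\lambda g_X(Z)$. Here $Z$ is her *reference*, computed from the reports of the round's other new panelists. It is then shown to her in the open market, but not in the sealed market.
4. If the holder stays on after the last of these rounds, she is paid her balance.

We now define $\lambda$ and the scores $g_x$. Put
$$p=1+b,\qquad q=1+1/b,\qquad \lambda=\beta^{-1/p}.$$
Since $b<a$, we have $M(q)>\beta^{-1/q}$. In the open market let $r=q$. In the sealed market take $r\in(1,\infty)$ so large that $\sum_s\|P(s\mid\cdot)\|_r>\beta^{-1/q}$.

An *ideal reference* $Z$ equals the state with probability $1-\eta$ and is otherwise a fresh draw from $\pi$, independently of the signal given the state. Then $Z\sim\pi$, and the law of the signal given $Z=z$ is
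$$P_\eta(s\mid z)=(1-\eta)P(s\mid z)+\eta P(s).$$
The sum $\sum_s\|P_\eta(s\mid\cdot)\|_r$ exceeds $\beta^{-1/q}$ at $\eta=0$ and equals $1$ at $\eta=1$. Fix $\eta\in(0,1)$ at which it equals $\beta^{-1/q}$, and set
$$g_s(z)=\left(\frac{P_\eta(s\mid z)}{\|P_\eta(s\mid\cdot)\|_r}\right)^{r-1},\qquad g_\perp(z)=1.$$
The report set $\mathcal X$ is $\mathcal S\cup\{\perp\}$, where reports with the same score are identified and $\perp$ means abstaining. The *truthful* report $\phi(s)$ is the class of $s$. Let $\mu_w$ be the law of $\phi(S)$ in state $w$.

In the open binary market with a uniform prior, the logarithm of the balance is an ordinary credit account. It rises by a fixed amount when the report agrees with the reference, and falls by a fixed amount when it disagrees.

It remains to define estimates and references. From a list of $n-1$ invited newcomers, take the reports of the first $n_0$ panelists. The *panel estimate* is a state $w$ for which $\mu_w$ is closest in total variation to their empirical distribution. It is a fixed state if there are too few panelists. The analyst's estimate $\widehat W_t$ is the panel estimate of the first $n-1$ invited newcomers of round $t$.

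Let $\Gamma$ be the transition matrix from the state to the panel estimate when newcomers follow the strategy $\sigma$ of Section 4. Let $E_\eta$ be the transition matrix from the state to an ideal reference. An individual's reference is the panel estimate of a fixed list that excludes her, passed through the matrix $\Gamma^{-1}E_\eta$.

## 4 Bayesian Nash Equilibrium

Consider one individual with an account whose references are ideal and independent across rounds. Let $V_c(y)$ be her largest expected payoff with type $c$ and opening balance $y$.

She has finitely many views, so her strategies form a compact set. Her expected payment is continuous on this set, and her expected privacy loss is lower semicontinuous. An optimal strategy therefore exists and can be selected measurably in $c$. Fix such a selection, and let $R_c(y)$ be its expected payment.

Under the strategy $\sigma$, an invited newcomer joins the panel if and only if
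$$V_c(v)\ge(1-2\xi)\,V_c(\Lambda v)/\Lambda. \tag{2}$$
She follows the selected strategy while she has an account, and is blind otherwise. This definition does not involve $\Gamma$, so the construction is not circular.

**Theorem 2.** *With the parameters of Section 5, the mechanism $\mathbf R^{(b,v,n)}$ is well defined and nonnegative, and $\sigma$ is a Bayesian Nash equilibrium. At this equilibrium:*

- *an invited newcomer with $c\le\kappa v$ strictly prefers the panel, and one with $c>\kappa\Lambda v$ strictly prefers the ticket;*
- *in each state, the first report of a panelist of any type is truthful with probability at least $1-d/4$, where $d>0$ is the least total variation distance between two of the laws $\mu_w$;*
- *in each state, the panel estimate is correct with probability at least $1-\delta$.*

The proof is in Appendix A. The ticket does the work of a fine. An individual who cares little about privacy values an account almost linearly in its balance, so she rejects an unfair lottery. An individual who cares more values it like the power $1+b$ of the balance, so she accepts. Accuracy and references both rest on panelists in their first round, which is why the analyst needs no other source of verification.

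## 5 Accuracy and Payment

**Parameter Selection Procedure.** Pick $b\in(0,a)$. With $Z$ an ideal reference, let
$$\Delta=\beta\lambda\min_{s,\;x\ne\phi(s)}\mathbb E\big[g_{\phi(s)}(Z)-g_x(Z)\mid S=s\big].$$
Lemma 2 shows that $\Delta$ and $d$ are positive. Set
$$\xi=\min\Big\{\frac14,\frac{d\Delta\pi_{\min}}{12}\Big\},\qquad B=\sum_{j\ge1}\beta^{j-1}\ln\frac{2^{j+1}|\mathcal X|}{\xi},\qquad \kappa=\frac{\xi}{2B},$$
$$\Lambda=\frac{3\lambda\,9^{1/b}}{\kappa},\qquad \delta'=\min\Big\{\delta,\frac{\eta\pi_{\min}}4\Big\}.$$
Choose $n_0$ so that the empirical distribution of $n_0$ i.i.d. draws from any law on $\mathcal X$ is at distance less than $d/4$ from that law with probability at least $1-\delta'/2$. Choose $K_0$ so that a $\mathrm{Binomial}(n-1,f)$ variable is at least $n_0$ with probability at least $1-\delta'/2$ whenever $nf\ge K_0$. Both choices are possible by Chebyshev's inequality. Finally, pick any $v<1/\Lambda$ and $n\le N$ with $nF(\kappa v)\ge K_0$.

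**Theorem 3.** *With these parameters, the equilibrium of Theorem 2 meets the accuracy goal, and its cost is at most*
$$K\,n\,v\;\mathbb E\big[\min\{1,(v/\hat C)^b\}\big]. \tag{3}$$
*If the ticket is removed and panelists are instead charged an entry fee of $(1-2\xi)v$, there is an individually rational equilibrium that meets the goal at cost at most $nvF(\Lambda v)$.*

The proof is in Appendix B. With a fee, the analyst pays only individuals whose coefficients are of order $v$. Without one, she also pays everyone else a rent of order $v(v/\hat c)^b$. The three regimes arise from comparing the total of these rents with the payment to the panel.

For an illustration, take the binary model with a uniform prior. There $M(q)^q$ equals $2^{q-1}(\theta^q+(1-\theta)^q)$ in the open market and $(2\theta)^q$ in the sealed market. For $\theta=0.8$ and $F(c)=\Theta(c^2)$, Theorem 1 gives the following thresholds, rounded to three digits.

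| Market | Cost vanishes for $\beta$ above | Credit matches negative payments for $\beta$ above |
|---|---|---|
| Open | 0.735 | 0.878 |
| Sealed | 0.391 | 0.494 |

## 6 Lower Bounds

The results of this section hold even if the analyst is told $W_t$ after recording $\widehat W_t$. For an individual at an equilibrium, let $V(c)$ and $R(c)$ be the expected payoff and expected payment of her type $c$.

**Theorem 4 (Rent inequality).** *Suppose that $a<\infty$. There is $k>0$, depending only on $\pi$, $P$, $\beta$ and the market, such that at every equilibrium of every nonnegative mechanism, every individual satisfies*
$$V(c)\ \ge\ k\,\min\{1,(c_0/c)^a\}\,R(c_0)\qquad\text{for all }c,c_0>0 .$$

The proof uses one deviation that works against all mechanisms. Type $c$ runs the strategy of type $c_0$ on invented signals, and tracks a bound on the likelihood ratio of real to invented signals. When this bound reaches a level $A$, she switches to slightly noisy real signals. She keeps a share of order $1/A$ of the payment, but the probability that she ever gives up any privacy is smaller by a factor $A^{1+1/a}$ than for type $c_0$.

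**Corollary 1.** *Let $p_0=1-\delta/(1-\pi_{\max})$, and suppose that an equilibrium of cost $\Pi$ meets the accuracy goal.*

*(a) If it is individually rational, then $\Pi\ge p_0x/2$ for every $x>0$ with $NF(x)\le(1-\beta)p_0/2$.*

*(b) If the mechanism is nonnegative and $a<\infty$, then with $G(c)=\mathbb E[\min\{1,(c/C)^a\}]$,*
$$\mathbb E\left[\min\Big\{N,\frac{K\,\Pi}{C\,G(C)}\Big\}\right]\ \ge\ (1-\beta)p_0 . \tag{4}$$

Both results are proved in Appendix C.

## 7 Conclusions

We determined when repeated data collection can do without negative payments. The answer depends on how the rent exponent $a$ compares with the exponent $\alpha$ of the lower tail of privacy valuations. Credit replaces negative payments up to a constant factor when $a>\alpha$, and it cannot make the cost vanish when $a<\alpha-1$.

Some questions remain. The middle regime is determined only up to a factor $N^{o(1)}$, and we do not decide whether the cost vanishes when $\alpha=1+a$. Our mechanism uses rare large payments, so it relies on risk neutrality. As in [20], we exhibit a good equilibrium without excluding uninformative ones. Finally, our lower bounds do not cover markets in which old signals can be sold later.

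## References

1. Bohren, J.A., Kravitz, T.: Incentives for spot market labor when output is unverifiable. Working paper (2013)
2. Chugg, B., Ghosh, A., Ramdas, A.: Principal-agent hypothesis testing under adaptive experimentation. arXiv:2610.38872 (2026)
3. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Proc. TCC, pp. 265–284 (2006)
4. Fallah, A., Makhdoumi, A., Malekian, A., Ozdaglar, A.: Optimal and differentially private data acquisition: Central and local mechanisms. arXiv:2201.03968 (2022)
5. Foster, D.P., Young, H.P.: Gaming performance fees by portfolio managers. Q. J. Econ. 125(4) (2010)
6. Ghosh, A., Ligett, K., Roth, A., Schoenebeck, G.: Buying private data without verification. In: Proc. ACM EC, pp. 931–948 (2014)
7. Ghosh, A., Roth, A.: Selling privacy at auction. In: Proc. ACM EC, pp. 199–208 (2011)
8. Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. J. Amer. Stat. Assoc. 102(477) (2007)
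9. Issa, I., Wagner, A.B., Kamath, S.: An operational approach to information leakage. IEEE Trans. Inf. Theory 66(3) (2020)
10. Laux, C.: Limited-liability and incentive contracting with multiple projects. RAND J. Econ. 32(3) (2001)
11. Liao, J., Kosut, O., Sankar, L., Calmon, F.P.: Tunable measures for information leakage and applications to privacy-utility tradeoffs. IEEE Trans. Inf. Theory 65(12) (2019)
12. Miller, N., Resnick, P., Zeckhauser, R.: Eliciting informative feedback: The peer-prediction method. Manage. Sci. 51(9) (2005)
13. Olszewski, W., Pęski, M.: The principal-agent approach to testing experts. Amer. Econ. J. Microecon. 3(2) (2011)
14. Saig, E., Talgam-Cohen, I., Tolkowsky, Y.: Multitask contracts: Realizing the value of bundling. arXiv:2612.06008 (2026)
15. Shah, N.B., Zhou, D.: Double or nothing: Multiplicative incentive mechanisms for crowdsourcing. J. Mach. Learn. Res. 17 (2016)
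16. Sibson, R.: Information radius. Z. Wahrsch. Verw. Gebiete 14 (1969)
17. Ville, J.: Étude critique de la notion de collectif. Gauthier-Villars (1939)
18. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
19. Wang, W., Ying, L., Zhang, J.: The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits. In: Proc. ACM SIGMETRICS (2016)
20. Wang, W., Ying, L., Zhang, J.: Buying data from privacy-aware individuals: The effect of negative payments. In: Proc. WINE (2016)

# APPENDIX

We use two standard facts about a nonnegative supermartingale that starts at $y$. Its expectation at a bounded stopping time is at most $y$ [18]. It ever reaches the level $u>0$ with probability at most $y/u$ (Ville's inequality [17]).

## A Proof of Theorem 2

The first lemma says that nobody gives up privacy for small stakes. It is also used for the lower bound.

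**Lemma 1.** *Suppose that payments are nonnegative, and fix the behavior of all but one individual. Let her follow a strategy that is optimal for her type $c$ and has finite expected payment. Almost surely, whenever she chooses a randomizer that is not blind, the conditional expectation $U$ of her remaining payments, given her view, is at least $c/3$.*

*Proof.* Let $Q$ be the randomizer and $\epsilon>0$ its level. Let $D$ be the conditional expected privacy cost of the later rounds. At almost every view, no change of the continuation strategy is profitable. Being blind from now on yields a nonnegative payoff, so $U\ge c\epsilon+D$. This settles the case $\epsilon\ge1$.

For $\epsilon<1$, fix a signal $s_0$. Replace $Q$ by the blind randomizer $Q(\cdot\mid s_0)$ in this round, and follow the original strategy afterwards. Given the past, the state and the signals, the law of her report changes by a density in $[e^{-\epsilon},e^\epsilon]$. The rest of the play is generated by the same rules. Her continuation payoff is therefore at least $e^{-\epsilon}U-e^\epsilon D$. Optimality and $D\le U$ give
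$$c\epsilon\le(1-e^{-\epsilon})U+(e^\epsilon-1)D\le(e^\epsilon-e^{-\epsilon})U\le3\epsilon U.\qquad\square$$

**Lemma 2.** *Let $Z$ be an ideal reference.*

*(i) For each $s$, the report $\phi(s)$ is the unique maximizer of $\mathbb E[g_x(Z)\mid S=s]$. Also, $\beta\lambda\,\mathbb E[g_{\phi(S)}(Z)]=1$.*

*(ii) For every $x$, $\mathbb E[g_x(Z)]\le1$. In the open market, $\mathbb E[g_x(Z)^p]=1$.*

*(iii) The laws $\mu_w$ are distinct.*

*Proof.* Let $r^*=r/(r-1)$. Every score has $\|g_x\|_{r^*}=1$, and $r^*=p$ in the open market. This gives (ii). By Hölder's inequality,
$$P(s)\,\mathbb E[g_x(Z)\mid S=s]=\sum_z\pi(z)P_\eta(s\mid z)g_x(z)\le\|P_\eta(s\mid\cdot)\|_r,$$
with equality exactly when $g_x=g_s$. Summing over $s$ gives $\mathbb E[g_{\phi(S)}(Z)]=\beta^{-1/q}$. Since $\beta\lambda=\beta^{1/q}$, (i) follows.

The score $g_s$ determines $P_\eta(s\mid\cdot)$ up to a scalar. It therefore determines $P_\eta(s\mid\cdot)/P(s)$, which has mean one under $\pi$. As $\eta<1$, it also determines $P(s\mid\cdot)/P(s)$. Hence
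$$P(s\mid w)=P(s)\,\mu_w(\phi(s))\big/\mathbb P(\phi(S)=\phi(s)).$$
So $\mu_w$ determines $P(\cdot\mid w)$, which proves (iii). $\square$

**Lemma 3.** *Consider an account with ideal references and opening balance $y\in(0,1)$.*

*(i) If a strategy's first report is untruthful with probability $u$, its expected payment is at most $y(1-\Delta u)$.*

*(ii) If $c\le\kappa y$, then $V_c(y)\ge(1-\xi)y$.*

*(iii) If $c\ge\kappa y$, then $V_c(y)\ge\frac y2\big(\frac{\kappa y}{\lambda\hat c}\big)^b$.*

*(iv) For all $c$, $R_c(y)\le2y\big(\frac{3y}{\hat c}\big)^b$.*

*Proof.* Let $J=J(y)$, and let $Y_j$ be the balance after $j$ rounds. Let $I_j$ indicate that the holder stays on after $j$ rounds, with $I_0=1$. Her payment is $I_JY_J$. We use the identities $\beta\lambda^p=1$ and $\beta\lambda=\lambda^{-b}$.

(i) Given the past and the current signal, the report is independent of the reference. By Lemma 2(i), $I_jY_j$ is a supermartingale under every strategy, and a martingale under truthful reporting. The definition of $\Delta$ gives $\mathbb E[I_1Y_1]\le y(1-\Delta u)$.

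(ii) In her $j$th round, let the holder replace the truthful report by a uniform one with probability $\xi2^{-j-1}$. With probability at least $1-\xi/2$ no replacement occurs, so her expected payment is at least $(1-\xi/2)y$. The level of round $j$ is at most $\ln(2^{j+1}|\mathcal X|/\xi)$. Her expected privacy cost is thus at most $cB\le\xi y/2$. This argument applies to any balance and any remaining term.

(iii) Let $y'=\min\{c/\kappa,1\}$, so that $y\le y'\le\hat c/\kappa$. Let $j\ge0$ be the least integer with $y\lambda^j\ge y'$. Then $j\le J$ and $\lambda^j\le\lambda y'/y$.

The holder abstains for $j$ rounds. If $j=J$, she collects the balance. If $j<J$, then $y\lambda^j<1$, so $y'=c/\kappa$ and she can continue as in (ii). In both cases
$$V_c(y)\ge\tfrac12\beta^j\lambda^jy=\tfrac y2\lambda^{-jb}\ge\tfrac y2\Big(\frac{y}{\lambda y'}\Big)^b\ge\tfrac y2\Big(\frac{\kappa y}{\lambda\hat c}\Big)^b .$$

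(iv) Under the selected optimal strategy, let $\tau$ be the number of rounds that precede the first non-blind randomizer. Set $\tau=J$ if there is none. In a blind round, the report is independent of the reference. By Lemma 2(ii), such a round multiplies the expectation of $I_jY_j$ by at most $\beta\lambda$. Therefore
$$\mathbb E[I_JY_J;\ \tau=J]\le y(\beta\lambda)^J=y\lambda^{-bJ}\le y^p .$$

In the open market let $\bar Y_j=Y_j$. In the sealed market let $\bar Y_j=y\prod_{l\le j}\lambda\|g_{X_l}\|_1$, where $X_l$ is her $l$th report. After $j$ blind rounds, $\bar Y_j$ is the conditional expectation of $Y_j$ given her view. In the open market she has seen the references, and in the sealed market her view is independent of them.

By Lemma 2(ii) and $\beta\lambda^p=1$, the process $I_j\bar Y_j^{\,p}$ stopped at $\tau$ is a supermartingale. On $\{\tau<J\}$ we have $I_\tau=1$. Let $U$ be her conditional expected payment at that time. Lemma 1 gives $U\ge c/3$, and the supermartingale property in (i) gives $U\le\bar Y_\tau$. Hence
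$$\mathbb E[I_JY_J;\ \tau<J]=\mathbb E[U;\ \tau<J]\le(3/c)^b\,\mathbb E[I_\tau\bar Y_\tau^{\,p}]\le(3/c)^by^p .$$
Adding the two bounds proves (iv). $\square$

*Proof of Theorem 2.*

**Step 1: Who joins the panel.** By Lemma 3(i), the ticket is worth at most $(1-2\xi)v$. By Lemma 3(ii), types $c\le\kappa v$ therefore strictly prefer the panel.

For $c>\kappa\Lambda v$, Lemma 3(iii) shows that the ticket is worth at least
$$\frac v4\Big(\frac{\kappa\Lambda v}{\lambda\hat c}\Big)^b=\frac94\,v\Big(\frac{3v}{\hat c}\Big)^b .$$
By Lemma 3(iv), this exceeds $R_c(v)\ge V_c(v)$. These types strictly prefer the ticket.

**Step 2: Quality of the reports.** A panelist has $c\le\kappa\Lambda v$. By (2) and Lemma 3(ii),
$$R_c(v)\ge V_c(v)\ge(1-2\xi)(1-\xi)v\ge(1-3\xi)v .$$
By Lemma 3(i), her first report is untruthful with probability at most $3\xi/\Delta$. Given any state, this probability is at most $3\xi/(\Delta\pi_{\min})\le d/4$.

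**Step 3: The panel estimate.** Each invited newcomer joins independently with probability at least $F(\kappa v)$. So a list of $n-1$ of them contains $n_0$ panelists with probability at least $1-\delta'/2$.

Given the state $w$ and the set of panelists, their reports are i.i.d. with a law within $d/4$ of $\mu_w$. With probability at least $1-\delta'/2$, their empirical distribution is at distance less than $d/2$ from $\mu_w$, and then the estimate is correct. Thus $\Gamma(w,w)\ge1-\delta'$ for all $w$.

**Step 4: The references.** In the norm of maximal absolute row sum, $\|\Gamma-\mathrm{Id}\|\le2\delta'\le1/2$. So $\Gamma$ is invertible and $\|\Gamma^{-1}-\mathrm{Id}\|\le4\delta'\le\eta\pi_{\min}$. All entries of $E_\eta$ lie in $[\eta\pi_{\min},1]$, so $\Gamma^{-1}E_\eta$ has nonnegative entries. Its rows sum to one. The mechanism is therefore well defined, and the transition matrix from the state to each reference is exactly $E_\eta$.

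An individual's reference in round $t$ depends only on the other newcomers of that round and on fresh randomness. If they follow $\sigma$, her references are ideal, independent across rounds, and unaffected by her own actions. She thus faces exactly the problem that defines $\sigma$, and $\sigma$ is a best response. $\square$

## B Proof of Theorem 3

Accuracy follows from Theorem 2. By Lemma 3(i) and (iv), an invited newcomer of type $c$ is paid in expectation at most
$$\max\{R_c(v),R_c(\Lambda v)/\Lambda\}\le v\min\{1,2(3\Lambda v/\hat c)^b\}.$$
There are $n$ such newcomers per round, which gives (3).

In the variant with a fee, let an invited newcomer join if and only if $V_c(v)\ge(1-2\xi)v$, and define $\Gamma$ from this strategy. Every type has a nonnegative payoff, and types $c\le\kappa v$ join. Every panelist has $R_c(v)\ge(1-2\xi)v$. Steps 2–4 of Appendix A then show that the strategy is an equilibrium and meets the goal.

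Since $R_c(v)\ge v/2$, Lemma 3(iv) gives $\hat c\le3\cdot4^{1/b}v\le\Lambda v<1$ for every panelist. So a newcomer joins with probability at most $F(\Lambda v)$, and her expected net payment is then at most $v$. $\square$

## C Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $q=1+1/a$, so that $\beta M(q)^q=1$. Define a probability distribution $\nu$ and two constants by
$$\nu(s)=\frac{\|\ell(s,\cdot)\|_q}{M(q)},\qquad K_1=\max_{s,w}\frac{\ell(s,w)}{\nu(s)},\qquad B_1=\sum_{j\ge1}\beta^{j-1}\ln\frac{2^{j+1}}{\min_s\nu(s)} .$$
Both constants are at least $1$. If $S'\sim\nu$ and $W\sim\pi$ are independent, then
$$\mathbb E\Big[\Big(\frac{\ell(S',W)}{\nu(S')}\Big)^q\Big]=\sum_s\nu(s)M(q)^q=\frac1\beta . \tag{5}$$

Fix the individual, and let $\sigma_0$ be the equilibrium strategy of her type $c_0$. Let $\tau_0$ be the first round in which $\sigma_0$ prescribes a non-blind randomizer, and let $\rho(c_0)=\mathbb P(\tau_0<\infty)$. Lemma 1 gives
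$$R(c_0)\ge c_0\,\rho(c_0)/3 . \tag{6}$$

**Step 1: The deviation.** Fix $c\ge c_0$ and $A\ge1$. Draw invented signals $S'_t\sim\nu$, independent of each other and of everything else. Type $c$ applies $\sigma_0$ to her view throughout, and changes only the *input* that she feeds to the prescribed randomizer.

- Before $\tau_0$, the input is her real signal.
- From $\tau_0$ on, the input is $S'_t$. After each such round she computes
$$\Phi_t=\prod_{l=\tau_0}^t\frac{\ell(S'_l,W_l)}{\nu(S'_l)} .$$
She can do so because she learns $W_l$ in the open market, and $\ell$ does not depend on it in the sealed market. This phase ends after the first round $\tau$ with $\Phi_\tau\ge A$, if there is one during her stay.
- In round $\tau+j$, the input is a fresh draw from $\nu$ with probability $2^{-j-1}$, and her real signal otherwise.

For each fixed sequence $(S'_t)$, this is a strategy in the sense of Section 2. It is blind up to and including round $\tau$, and its level in round $\tau+j$ is at most $\ln(2^{j+1}/\min_s\nu(s))$. Its payoff is at most $V(c)$. So $V(c)$ is at least the payoff averaged over $(S'_t)$, which we now bound.

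**Step 2: The payment.** Condition on all states and departures, on the types and signals of the others, and on the random seeds of the analyst and of all randomizers. Her stay is now a fixed finite set of rounds. Her input sequence $\mathbf s=(s_t)$ determines the entire play, including her nonnegative total payment. It also determines $\tau_0$ and $\tau$, without anticipation.

Under $\sigma_0$, the sequence $\mathbf s$ has probability $\prod_tP(s_t\mid W_t)$. Under the deviation, its probability is at least
$$\prod_{t<\tau_0}P(s_t\mid W_t)\prod_{\tau_0\le t\le\tau}\nu(s_t)\prod_{t>\tau}\big(1-2^{-(t-\tau)-1}\big)P(s_t\mid W_t),$$
where all products range over her stay. We have $P(s\mid w)\le\ell(s,w)$ and $\prod_{j\ge1}(1-2^{-j-1})\ge1/2$. The last computed value of $\Phi$ is at most $K_1A$. So the displayed probability is at least $\prod_tP(s_t\mid W_t)/(2K_1A)$. The deviation therefore earns an expected payment of at least $R(c_0)/(2K_1A)$.

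**Step 3: The privacy cost.** The deviation agrees with $\sigma_0$ before $\tau_0$, so $\tau_0<\infty$ still has probability $\rho(c_0)$. Condition on the play up to the choice of randomizer in round $\tau_0$. By (5), the process
$$\Phi_t^{\,q}\;\mathbf 1\{\text{she is present in round }t+1\},\qquad t\ge\tau_0-1,$$
is a nonnegative martingale that starts at $1$. Here the product defining $\Phi_t$ is continued beyond $\tau$.

By Ville's inequality, the conditional probability that $\tau$ is finite and she is present in round $\tau+1$ is at most $A^{-q}$. From that round on, her expected privacy loss is at most $B_1$. Her expected privacy cost is thus at most $cB_1\rho(c_0)A^{-q}$.

**Step 4: The choice of $A$.** Steps 2 and 3 and inequality (6) give
$$V(c)\ge R(c_0)\Big(\frac1{2K_1A}-\frac{3B_1c}{c_0}A^{-q}\Big).$$
Take $A=(12K_1B_1c/c_0)^a$. Since $q-1=1/a$, the bracket equals $1/(4K_1A)$. This proves the theorem for $c\ge c_0$. A type $c<c_0$ can copy $\sigma_0$, so $V(c)\ge V(c_0)$, and the case $c=c_0$ applies. $\square$

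*Proof of Corollary 1.* Fix a round $t$ and a signal $s_0$. Condition on the past and on the chosen randomizers, all of which are independent of $W_t$. A randomizer of level $\epsilon$ satisfies $Q(\cdot\mid s)\ge e^{-\epsilon}Q(\cdot\mid s_0)$. It can therefore be implemented with an independent coin that, with probability $e^{-\epsilon}$, ignores the signal and samples from $Q(\cdot\mid s_0)$.

If all the coins do so, then $\widehat W_t$ is independent of $W_t$. Hence
$$\delta\ge(1-\pi_{\max})\,\mathbb E\prod_ie^{-\epsilon_{i,t}}\ge(1-\pi_{\max})\Big(1-\sum_i\mathbb E\min\{1,\epsilon_{i,t}\}\Big).$$
Let $\mathcal I_T$ be the set of the $NT$ individuals who arrive by round $T$. Summing over the first $T$ rounds gives
$$\sum_{i\in\mathcal I_T}\mathbb E\sum_t\min\{1,\epsilon_{i,t}\}\ge p_0T . \tag{7}$$

(a) An individual stays for $1/(1-\beta)$ rounds on average. So types $c\le x$ contribute at most $NTF(x)/(1-\beta)\le p_0T/2$ to (7). The other types incur a total expected privacy cost of at least $xp_0T/2$. By individual rationality, the expected payments cover this cost.

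(b) Add the subscript $i$ to $V$, $R$ and $\rho$. For every $c_0$, Theorem 4 and (6) give
$$\mathbb E[R_i]\ge\mathbb E[V_i(C)]\ge k\,G(c_0)R_i(c_0)\ge k\,G(c_0)\,c_0\,\rho_i(c_0)/3 .$$
Hence $\rho_i(c)\le\min\{1,K\,\mathbb E[R_i]/(cG(c))\}$. The expected number of non-blind rounds of type $c$ is at most $\rho_i(c)/(1-\beta)$. So (7) yields
$$(1-\beta)p_0T\le\sum_{i\in\mathcal I_T}\mathbb E\Big[\min\Big\{1,\frac{K\,\mathbb E[R_i]}{C\,G(C)}\Big\}\Big].$$
Each summand is concave in $\mathbb E[R_i]$. Jensen's inequality gives (4) with $\Pi$ replaced by $T^{-1}\sum_{i\in\mathcal I_T}\mathbb E[R_i]$. The left side of (4) is continuous and nondecreasing in $\Pi$, so we may let $T\to\infty$. $\square$

## D Proof of Theorem 1

If $F(c)=O(c^\alpha)$ as $c\to0$ and $h>0$ differs from $\alpha$, then for all $v>0$,
$$\mathbb E\big[\min\{1,(v/\hat C)^h\}\big]\le\int_0^1\min\{1,Kv^\alpha z^{-\alpha/h}\}\,dz\le Kv^{\min\{\alpha,h\}} . \tag{8}$$
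By continuity, (4) holds with $\Pi=\Pi_+(N)$ whenever $a<\infty$ and $\Pi_+(N)<\infty$. Choose $c_1\ge1$ with $F(c_1)\ge1/2$. Then $G(c)\ge\frac12(\hat c/c_1)^a$, so for every $F$,
$$\mathbb E\big[\min\{N,K\Pi_+(N)/\hat C^{1+a}\}\big]\ge k . \tag{9}$$

**Upper bounds in (a).** Take $n=N$ and $v=KN^{-1/\alpha}$, with $K$ large enough that $NF(\kappa v)\ge K_0$. For large $N$ we have $v<1/\Lambda$, so Theorem 3 applies.

The variant with a fee gives $\Pi_\pm(N)=O(N^{-1/\alpha})$. For $b<a$ with $b\ne\alpha$, (3) and (8) give
$$\Pi_+(N)=O\big(N^{1-(1+\min\{\alpha,b\})/\alpha}\big).$$
If $a>\alpha$, take $b\in(\alpha,a)$. If $a\le\alpha$, take $b$ arbitrarily close to $a$. Constant values of $v$ and $n$ give $\Pi_+(N)=O(1)$ in all cases.

**Lower bounds in (a).** Corollary 1(a) gives $\Pi_+(N)\ge\Pi_\pm(N)=\Omega(N^{-1/\alpha})$. This settles the case $a>\alpha$, so let $a\le\alpha$.

If $\alpha>1+a$, then $\mathbb E[\hat C^{-1-a}]<\infty$, and (9) gives $\Pi_+(N)\ge k$.

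If $\alpha<1+a$, then (9) and (8) with $h=1+a$ give $N(\Pi_+(N)/N)^{\alpha/(1+a)}\ge k$. That is,
$$\Pi_+(N)\ge kN^{-(1+a-\alpha)/\alpha}.$$
If $\alpha=1+a$, the same argument applies with any smaller exponent in place of $\alpha$. It gives $\Pi_+(N)\ge N^{-o(1)}$.

These bounds show that $\Pi_+(N)/\Pi_\pm(N)\to\infty$ when $a<\alpha$. Now let $a=\alpha$. As $c\to0$, the ratio $G(c)/c^a$ increases to $\mathbb E[C^{-a}]=\infty$. So for each $H>0$ there is $c_H\le1$ such that $cG(c)\ge Hc^{1+a}$ for $c\le c_H$. For larger $c$, we have $cG(c)\ge c_HG(c_H)$. Splitting (4) at $c_H$ and using (8),
$$k\le K\big(\Pi_+(N)N^{1/\alpha}/H\big)^{\alpha/(1+\alpha)}+\frac{K\,\Pi_+(N)}{c_HG(c_H)},$$
where $k$ and $K$ do not depend on $H$. If $\Pi_+(N)N^{1/\alpha}$ were bounded along a subsequence, letting $N\to\infty$ and then $H\to\infty$ would give $k\le0$. Hence the ratio also diverges when $a=\alpha$.

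**Part (b).** If $\alpha>1+a$, then $F(c)=O(c^{\alpha'})$ for some $\alpha'>1+a$. So $\mathbb E[\hat C^{-1-a}]<\infty$, and (9) bounds $\Pi_+(N)$ away from zero.

If $\alpha<1+a$, choose $b<a$ and $\alpha'$ with $\max\{\alpha,b\}<\alpha'<1+b$. The ratio $F(c)/c^{\alpha'}$ is unbounded as $c\to0$. For small $u_0$, take a point $u\ge u_0$ at which the ratio is at least half of its supremum over $[u_0,\infty)$. This produces arbitrarily small $u$ with
$$F(u)\ge u^{\alpha'},\qquad \mathbb P(\hat C\le c)\le2F(u)(c/u)^{\alpha'}\quad\text{for all }c\ge u .$$
Take $v=u/\kappa\ge u$ and $n=\lceil K_0/F(u)\rceil$. Since $\alpha'>b$,
$$\mathbb E\big[\min\{1,(v/\hat C)^b\}\big]\le\int_0^1\min\{1,KF(u)z^{-\alpha'/b}\}\,dz\le KF(u)^{b/\alpha'} .$$
By (3), every $N\ge n$ satisfies
$$\Pi_+(N)\le KuF(u)^{b/\alpha'-1}\le Ku^{1+b-\alpha'} .$$
The right side tends to zero with $u$. $\square$
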